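# Matching a Clairvoyant Organizer in Online Coalitional Skill Formation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Building teams with prescribed skill proportions from a stream of agents is the subject of *online coalitional skill formation* (**OCSF**). For $T$ agents drawn i.i.d. from an unknown distribution, Cohen and Agmon bound the regret and the constraint violations by $\tilde O(\sqrt{|\mathcal S|T})$, where the skill space $\mathcal S$ is exponentially large. In this paper, we compete instead with a *clairvoyant* organizer, who sees all arrivals in advance and keeps its violations within a tolerance $V$. Our polynomial-time algorithm assigns *at least as many agents* as the clairvoyant, at every time and on every sequence. When the distribution is *unknown* but fixed, its violations are $\tilde O(V+D)$ with high probability, where $D$ is the number of constraints. Thus, up to logarithms and the additive $D$, it attains the optimal trade-off between regret and all-time violation on every instance. When the distribution *changes* over $L$ phases and an adversary replaces $Z$ agents, the violations are $\tilde O\big((V+D)\sqrt L+\sqrt{(V+D)Z}\big)$, without knowledge of $L$ or $Z$. Finally, we show that the dependence on both $L$ and $Z$ is tight up to logarithms.

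## KEYWORDS

Coalition Formation; Online Task Allocation; Instance Optimality; Long-Term Constraints

## 1 INTRODUCTION

A crowdsourcing platform that staffs several projects must decide on each applicant before meeting the next one. Accepting many applicants fills the teams quickly, but distorts their composition. Cohen and Agmon [5] model this tension as *online coalitional skill formation* (**OCSF**). Their main result [5, Theorem 5.1] concerns i.i.d. agents from an unknown distribution over a skill space $\mathcal S$. It bounds both the regret and the constraint violations by $O(\sqrt{|\mathcal S|T\log(|\mathcal S|(k+1)T/\delta)})$ with probability $1-\delta$, where $k$ is the number of tasks.

This guarantee has three limitations. The size of $\mathcal S$ is exponential in the number of skills. The bound allows violations of order $\sqrt T$ even on instances where far smaller ones are attainable. Further, it requires the population to stay fixed.

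We address all three by comparing the organizer with a *clairvoyant* on the realized sequence (Section 3). First, we show that for i.i.d. agents, a learner can collect the clairvoyant's entire reward once its tolerance is mildly enlarged (Section 4). This holds for *arbitrary* rewards, which lets us steer the learner by prices and obtain our main result, Theorem 5.1, for changing and corrupted populations. The bounds involve no Slater margin, no non-degeneracy gap and no dependence on $|\mathcal S|$. Section 6 supplies a lower bound.

## 2 RELATED WORK

The single-task case of OCSF is the committee selection problem of Do et al. [6], whose bounds also have order $\sqrt{|\mathcal S|T}$. Dual methods avoid enumerating types [1], and recent algorithms achieve $\tilde O(\sqrt T)$ regret and violation without Slater's condition [3, 20]. Ben Yahmed [3] also obtains logarithmic expected regret on non-degenerate instances, while the violation bound remains $\tilde O(\sqrt T)$. In contrast, our violation bound follows whatever the instance permits.

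Constant regret against hindsight is known for resource allocation with finitely many types [10, 19], and at all times for dynamic matching under a general position gap [8, 9]. Those constants depend on the arrival probabilities or on the conditioning of a linear program, whereas ours are absolute. Drift-plus-penalty methods compete with finite lookahead on arbitrary sequences, at a loss per step [13]. Spencer et al. [18] quantify the value of future information in a single queue.

Our proofs adapt several ideas. Relearning prices over doubling epochs comes from online linear programming [2]. Appendix A linearizes the clairvoyant in the spirit of the Rademacher projection [16] and the level-1 inequality [14], using a symmetrized body akin to a Macbeath region [12]. Appendix B uses offset symmetrization [11]. Our dyadic corrections resemble the passage between the $K$- and $J$-methods of interpolation [4]. Section 5 uses coin betting [15] with switching costs [21], and Section 6 adapts Spencer's orthogonal adversary [17].

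## 3 OCSF AGAINST A CLAIRVOYANT

There are $k$ tasks and $m$ skills. An agent is a vector $s\in\mathcal S=\prod_{i\le m}[\alpha_i]$, and task $q$ asks that a fraction $g_j^{i,q}$ of its coalition have level $j$ in skill $i$. On seeing agent $s_t$, the organizer irrevocably picks $a_t\in\mathcal U=\{0,\dots,k\}$, where $0$ means rejection. As in [5], the reward and the costs are
$$r(a)=\mathbb 1_{\{a\ne0\}},\qquad \eta_j^{i,q}(s,a)=\mathbb 1_{\{a=q\}}\big(\mathbb 1_{\{s^i=j\}}-g_j^{i,q}\big).$$
We index the $D=k\sum_i\alpha_i$ costs by $c$. Our upper bounds use only that $\eta(s,a)\in[-1,1]^D$, that $\eta(s,0)=0$ and that $k\le D$.

Let $W(t)=\sum_{\tau\le t}\eta(s_\tau,a_\tau)$. The **violation** of constraint $c$ is $|W_c(t)|$. A coalition's $L^\infty$ distance from its goal is its largest violation divided by its size. For i.i.d. agents, the **regret** is $R(t)=t\mathcal J^\star-\sum_{\tau\le t}r(a_\tau)$, where $\mathcal J^\star$ is the best mean reward of a stationary policy with zero mean cost.

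**The benchmark.** An *assignment* gives each agent a distribution $x_\tau$ over $\mathcal U$, with rewards and costs extended linearly. For integer tolerances $V=(V_c)\ge0$, let
$$\mathrm{OPT}_V(t)=\max\Big\{\sum_{\tau\le t}r(x_\tau):\ \Big|\sum_{\tau\le t'}\eta_c(s_\tau,x_\tau)\Big|\le V_c\ \ \forall t'\le t,\ \forall c\Big\}.$$
The maximizer may depend on the entire sequence, and may differ for each $t$.

**The arrivals.** The horizon $[T]$ is split into $L$ fixed intervals, called *phases*, each with its own distribution. At each time, a *clean* agent is drawn from the current distribution, independently of the past. An adversary who sees this agent and the past may replace it by any other. Let $Z$ be the number of replacements. The organizer knows neither the phases, the distributions nor $Z$. The setting of [5] is $L=1$, $Z=0$.

**Notation.** Fix $\delta\in(0,1)$ and an integer $H\ge D$. Throughout, $K$ is a sufficiently large absolute integer, and $C$ denotes absolute constants independent of $K$. Put
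$$\ell=K\lceil\log_2(2DT/\delta)\rceil,\quad b_c=V_c+H,\quad \mathcal B=\prod_c[-b_c,b_c],\quad \|\theta\|_*=\sum_cb_c|\theta_c|.$$
An assignment is **admissible** if its cost over every subinterval lies in $2\mathcal B$. Every restriction of an assignment feasible for $\mathrm{OPT}_V$ is admissible. For a distribution $P$ and a policy $\pi$, we write $P_\pi\varphi$ for the mean of $\varphi(s,a)$ when $s\sim P$ and $a\sim\pi(\cdot|s)$.

## 4 THE AGENTS' DISTRIBUTION IS *UNKNOWN*

In this section, there is a single phase and at most $H$ replacements. We allow an arbitrary known reward $f:\mathcal S\times\mathcal U\to\mathbb R$. Let $A(I)$ be the largest $f$-reward of an admissible assignment of the agents in an interval $I$. The *shortfall* of action $a$ is $\max_{a'}f(s,a')-f(s,a)$, and an action with no shortfall is *greedy*.

### 4.1 Correcting Errors at Every Scale

An *epoch* uses $N\le T$ training agents to serve the next $2N$ agents, where $N$ is a power of two. Let $\hat P$ be the empirical distribution of the training agents, and set
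$$\rho=\frac{K^2\ell^4}{N},\qquad \hat J(d)=\max_\pi\{\hat P_\pi f:\hat P_\pi\eta\in d+\rho\mathcal B\},\qquad \hat\epsilon=\hat J(0)-\frac{A(\text{training})}{N}\ge0.$$
An infeasible program has value $-\infty$.

A *price policy* plays the smallest action maximizing a fixed linear function of $(f(s,a),\eta(s,a))$. Each vertex of the polytope $\{(\hat P_\pi f,\hat P_\pi\eta)\}$ is attained by a price policy. Hence $\hat J(d)$, when finite, is attained by a mixture of at most $D+2$ of them. Such a mixture is also defined on agents never seen before.

A *block* is a dyadic subinterval $I$ of $[2N]$ of length at most $N$. Its halves are $I'$ and $I''$, and $I^+$ denotes the $|I|$ steps that follow it. For singletons we put $z_{I'}=z_{I''}=0$ below.

> **Algorithm 1: Epoch.** For $t=1,\dots,2N$:
> 1. Set $d_t=-\sum_{I:\,t\in I^+}(z_I-z_{I'}-z_{I''})/|I|$.
> 2. Compute a mixture $\pi_t$ of price policies attaining $\hat J(d_t)$. Draw a *proposal* $\tilde a_t\sim\pi_t(\cdot|s_t)$.
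> 3. If its shortfall exceeds $4K\hat\epsilon/(\rho H)$, *veto* it and play greedily. Otherwise, play it.
> 4. For each block $I$ ending at $t$, let $X_I=\sum_{\tau\in I}(\eta(s_\tau,\tilde a_\tau)-\hat P_{\pi_\tau}\eta)$. Let $z_I$ maximize $\hat J(\ell z/|I|)+\hat J(-\ell z/|I|)$ subject to $\lfloor X_I\rfloor-z\in K^2\ell^3\mathcal B$. If the maximum is $-\infty$, let $z_I=0$.

Intuitively, $X_I$ is the error accumulated during $I$, and $z_I$ is a part of it that is cheap to cancel. Step 1 cancels that part and undoes the corrections made for the two halves.

There are at most $\ell/K$ block lengths. Thus, for any symmetric convex set $\mathcal Q\ni0$,
$$\ell z_I/|I|\in\mathcal Q\ \text{ for all blocks ending before }t\quad\Longrightarrow\quad d_t\in(2/K)\mathcal Q.\tag{1}$$
Taking $\mathcal Q=\{d:\hat J(d)+\hat J(-d)>-\infty\}$ shows that Step 2 is always feasible.

For a prefix $I$ of the epoch, let $U(I)$ be the largest $f$-reward of an assignment of $I$ whose *total* cost lies in $(|I|\rho+2)\mathcal B$.

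**Lemma 4.1.** *With probability at least $1-CNe^{-\ell}$, on every prefix $I$ of the epoch, Algorithm 1 has $f$-reward at least $U(I)-N\hat\epsilon$ and total cost in $3K^2\ell^4\mathcal B$.*

Appendices A–C give the proof. Its key step is that if a clairvoyant can cancel the sampling noise cheaply, then stationary policies can cheaply produce that noise with *either* sign.

### 4.2 Chaining the Epochs

The algorithm **Learn**$(f)$ plays greedily on its first agent, which forms epoch $E_0$. It then runs epochs $E_1,E_2,\dots$ of lengths $2,4,\dots$, each trained on its predecessor.

**Theorem 4.2.** *With probability at least $1-\delta/T$, on every prefix $I$ of length at most $T$, Learn$(f)$ satisfies*
$$f\text{-reward}\ \ge A(I),\qquad \text{total cost}\ \in3K\ell^5\mathcal B.\tag{2}$$

*Proof.* By a union bound, Lemma 4.1 holds for all epochs. There are at most $\ell/K$ of them, which gives the cost bound.

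Let $I$ end in $E_n$. For $j\ge1$, let $U_j$ be the value $U(E_j\cap I)$ of epoch $j$, and let $U_0$ be the first agent's greedy reward. In epoch $j$, the quantity $N\hat J(0)$ is the reward of an assignment of $E_{j-1}$ with total cost in $K^2\ell^4\mathcal B$, so it is at most $U_{j-1}$. Epoch $j$ therefore earns at least $U_j-U_{j-1}+A(E_{j-1})$. Summing, the total reward is at least $U_n+\sum_{j<n}A(E_j)$. This is at least $A(I)$, since $U_n\ge A(E_n\cap I)$ and restrictions preserve admissibility. □

## 5 THE AGENTS' DISTRIBUTION *CHANGES*

### 5.1 Betting on the Violations

Restarting Learn whenever (2) fails would let the violations grow linearly with the number of restarts. Algorithm 2 avoids this by pricing the violations of earlier runs. Let $\bar b_c=4K\ell^5b_c$.

> **Algorithm 2: MatchOCSF.** Set $F_{c,\beta}=1/(4D\ell)$ for all $c$ and all $\beta\in\{\pm2^{-2},\dots,\pm2^{-\ell}\}$. Repeat the following *run*:
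> 1. Set $p_c=\sum_\beta\beta F_{c,\beta}/\bar b_c$ and $f=r-\langle p,\eta\rangle$.
> 2. Follow a fresh copy of Learn$(f)$. When its action would break (2), play greedily instead and close the run.
> 3. Let $v_c$ be the run's total cost in coordinate $c$, divided by $\bar b_c$. Multiply each $F_{c,\beta}$ by $1+\beta v_c-2\beta^2$.

**Theorem 5.1.** *For any $T,V,\delta$ and $H\ge D$, MatchOCSF satisfies the following.*

1. *On every arrival sequence and for every $t\le T$, it assigns at least $\lfloor\mathrm{OPT}_V(t)\rfloor$ of the first $t$ agents.*
2. *With probability at least $1-\delta$, for all $t\le T$ and all $c$,*
$$|W_c(t)|=O\Big((V_c+H)\sqrt{L+Z/H}\ \log^{11/2}(2DT/\delta)\Big).$$

*The hidden constant is absolute. For a common tolerance $V$ and $H=V+D$, the bound is $\tilde O\big((V+D)\sqrt L+\sqrt{(V+D)Z}\big)$.*

*Proof.* Adding an agent raises $A$ by at most that agent's greedy reward. Hence, on *every* sequence, each prefix $I$ of a run has $f$-reward at least $A(I)$ and total cost in $4K\ell^5\mathcal B$. In particular, $|v_c|\le1$ and all weights stay positive.

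Fix $t$, and treat the current run, say the $n$-th, as ending at $t$. Let $x^*$ be feasible for $\mathrm{OPT}_V(t)$. Let $w^*_c\in[-1,1]$ be its cumulative cost divided by $\bar b_c$, and define
$$\Psi=\sum_{c,\beta}F_{c,\beta}(1-\beta w_c^*)\ge0.$$
Initially $\Psi\le1/2$. Consider a run during which $w^*_c$ increases by $v_c^*$. In terms of the old weights and the new value of $w^*$, the increase of $\Psi$ is
$$\sum_{c,\beta}F_{c,\beta}\big[(\beta v_c-2\beta^2)(1-\beta w_c^*)-\beta v_c^*\big]\le\sum_{c,\beta}\beta F_{c,\beta}(v_c-v_c^*)=\sum_cp_c\bar b_c(v_c-v_c^*).$$
The run earns at least the $f$-reward of $x^*$. So the right side is at most the run's $r$-reward minus that of $x^*$. Summing over runs,
$$\sum_{\tau\le t}r(a_\tau)-\sum_{\tau\le t}r(x^*_\tau)\ge\Psi-\tfrac12.\tag{3}$$
Since the first sum is an integer, this proves part 1.

Next, apply (3) to the assignment that rejects everyone. It gives $F_{c,\beta}\le T+1$. As $\ln(1+\beta v-2\beta^2)\ge\beta v-5\beta^2$ for $|v|\le1$ and $|\beta|\le1/4$, we get
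$$\beta W_c(t)/\bar b_c\le5\beta^2n+\ell.$$
If $n\ge16\ell$, choose $\beta$ with the sign of $W_c(t)$ and with $\frac12\sqrt{\ell/n}\le|\beta|\le\sqrt{\ell/n}$. Otherwise, use $|W_c(t)|\le n\bar b_c$. Either way, $|W_c(t)|\le7\bar b_c\sqrt{n\ell}$.

It remains to count the runs. Condition on the history at the start of a run, which fixes $f$. Apply Theorem 4.2 to the process in which the current phase continues forever and the adversary stops after $H$ further replacements. With probability at least $1-\delta/T$, the run is not closed while the real process agrees with this one. Hence, with probability at least $1-\delta$, every closed run crosses a phase boundary or contains more than $H$ replacements. Then $n\le L+Z/H$. □

**Remark 1.** For rational goals, MatchOCSF runs in time polynomial in $T$ and the input size. All its optimization steps are linear programs of polynomial size, and a point of the polytope in Subsection 4.1 can be decomposed into vertices, with exposing directions, by standard methods [7]. The rounding of $X_I$ keeps the bit lengths polynomial. The space $\mathcal S$ is never enumerated.

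### 5.2 Tuning the Tolerances

**Corollary 5.2.** *Let the agents be i.i.d. from $P$, and take $H=D$. With probability at least $1-\delta$, each constraint $c$ has violation $\tilde O(V_c+D)$ at all times. Moreover:*

1. *On every sequence, the regret at time $t$ is at most that of any organizer whose violations stay within $V$ up to time $t$.*
2. *If $V_c=\lceil\sqrt{2T\ln(2D/\delta)}\rceil$ for all $c$, then $R(T)\le\sqrt{T\ln(1/\delta)/2}$ with probability at least $1-2\delta$.*
3. *Fix the goals and $\delta$, and fix $P$ outside a certain finite union of hyperplanes. If $V_c=\lceil\ln^2T\rceil$ for all $c$ and $T$ is large, then $R(T)=O(\sqrt T)$ with probability at least $1-\delta$. Here the constant depends on the fixed quantities.*

*Proof.* The violation bound and part 1 restate Theorem 5.1. For part 2, compare with the optimal stationary policy and apply Hoeffding's maximal inequality to its costs and reward.

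For part 3, $\mathcal J^\star$ is piecewise linear in the distribution, so it is affine near such a $P$. Cut the sequence into batches of $\lceil\ln^2T\rceil$ agents and reject the remainder. With probability $1-o(1)$, every batch's empirical distribution lies in that neighborhood. Assign each batch by the optimal policy for its own empirical distribution. Each batch then has zero total cost, so the assignment is feasible. Its reward is a sum of bounded i.i.d. variables with mean $\mathcal J^\star$, and Hoeffding's inequality applies. □

Part 2 removes $|\mathcal S|$ from [5, Theorem 5.1], at the price of more logarithms and the additive $D$ in the violations. Part 3 reduces the violations from $\sqrt T$ to a polylogarithm for almost every distribution. Part 1 covers all other instances and tolerances, including a separate tolerance for each constraint as sought in [5, Theorem 5.2].

**Remark 2.** We do not bound the per-task regrets of [5]. They depend on which optimal policy is chosen, since two tasks with equal goals can split their agents arbitrarily. A desired split, such as one proportional to budgets $B_q$, can instead be imposed through the $k$ extra costs $\mathbb 1_{\{a=q\}}-r(a)B_q/\sum_{q'}B_{q'}$.

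**Remark 3.** If $T$ is unknown, restart at each time $2^j$ with tolerances $2V$ and confidence $\delta/(2(j+1)^2)$. The organizer still matches every feasible integral assignment, and the violation bound gains one logarithm.

## 6 DISCUSSION: THE PRICE OF CHANGE

We now show that the square roots in Theorem 5.1 are needed, even if a linear loss of reward is allowed.

**Theorem 6.1. (Lower Bound)** *Let $n,V\ge1$ be integers and $T=2nV$. Consider one task with $m\ge32\sqrt n$ binary skills and all goals $1/2$. Suppose an online algorithm assigns at least $\mathrm{OPT}_V(t)-nV/8$ agents in expectation, on every sequence and for every $t\le T$. Then $\mathbb E\|W(t)\|_\infty>V\sqrt n/16$ for some $t$, on some fixed sequence made of at most $2n$ constant stretches.*

*Proof.* Suppose not. Identify an agent with its vector $v\in\{\pm\frac12\}^m$ of level-1 costs. Let $w$ be the expectation of the corresponding coordinates of $W$, so that $\|w\|_\infty\le V\sqrt n/16$.

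We build $n$ rounds. In each, choose signs greedily to get $v$ with $|\langle v,w\rangle|\le\|w\|_\infty/2$. Present $V$ copies of $v$, of which an expected fraction $x$ is accepted. If $x\ge1/4$, end the round and put $x'=0$. Otherwise, present $V$ copies of $-v$, of which an expected fraction $x'$ is accepted. Only expectations are used, so the sequence is deterministic. Pad it by repeating its last agent.

The clairvoyant can accept all agents of the two-part rounds. Call a round *moving* if $|x-x'|\ge1/4$. The algorithm gains at most $V$ on the clairvoyant in a moving round, and loses at least $5V/4$ in any other. So at least $n/2$ rounds are moving. Each round adds $(x-x')Vv$ to $w$, and therefore at the end of the last round
$$\|w\|_2^2\ge\frac n2\cdot\frac{V^2m}{64}-nV\cdot\frac{V\sqrt n}{16}\ge\frac{3nV^2m}{512}.$$
This contradicts $\|w\|_2^2\le m\|w\|_\infty^2\le nV^2m/256$. □

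This sequence can be read as having $L\le2n$ and $Z=0$, or as having $L=1$ and $Z\le2nV$. Hence, for $V\ge D$, both $V\sqrt L$ and $\sqrt{VZ}$ are tight in the worst case, up to logarithms.

## 7 CONCLUSIONS AND FUTURE WORK

For i.i.d. agents, knowing the distribution, or even the whole future, saves the organizer no more than a polylogarithmic factor and an additive $\tilde O(D)$ in tolerance. The guarantee degrades at the optimal rate under changes and corruptions. We have not shown that the additive $D$ or the power of the logarithm is necessary, and their optimal values remain open. Another direction is to handle skills that are only partly observed.

## A LINEARIZING THE CLAIRVOYANT

Fix $f$, $N$ and the clean distribution $P$. Put $\gamma=1/(K\ell)$, so that $\gamma\rho N=K\ell^3$. Note that $|\langle\theta,\eta(s,a)\rangle|\le\|\theta\|_*/H$ for all $\theta$.

Let $\lambda$ be an optimal dual solution of $\max\{P_\pi f:P_\pi\eta\in\rho\mathcal B\}$. Define
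$$h(s)=\max_a\{f(s,a)-\langle\lambda,\eta(s,a)\rangle\},\qquad \Delta=h-f+\langle\lambda,\eta\rangle\ge0,$$
and $\mathrm{UB}(I)=\sum_{t\in I}(h(s_t)+\rho\|\lambda\|_*)$. We call $\Delta(s,a)$ the *gap*. An assignment $x$ of $I$ with total cost $W_I$ has reward
$$\mathrm{UB}(I)-\sum_{t\in I}\Delta(s_t,x_t)-\big(|I|\rho\|\lambda\|_*-\langle\lambda,W_I\rangle\big).\tag{4}$$

For $N$ clean agents, let $Y$ be the least total gap of an assignment whose cost over every subinterval lies in $4\mathcal B$. Let $y$ be the smallest number with $\Pr(Y\le y)\ge e^{-\ell}$. Take any $\epsilon>0$ with $\epsilon\ge y/N+\rho\|\lambda\|_*$, and put
$$\kappa=K\epsilon/(\rho H),\qquad \tilde\Delta=\min(\Delta,\kappa).$$
The price of producing a drift $d$ is
$$\Gamma(d)=\min_\pi\big\{P_\pi\tilde\Delta+\rho\|\lambda\|_*-\langle\lambda,\omega\rangle:\ \omega=P_\pi\eta-d\in\rho\mathcal B\big\}.$$
This function is convex and nonnegative, and $\Gamma(0)=0$ by complementary slackness. Define the compact convex sets $M^+=\{\Gamma\le\epsilon\}$ and $M=M^+\cap(-M^+)$, with support functions $\sigma^+$ and $\sigma$. By convexity, for $j\ge0$,
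$$P_\pi\tilde\Delta\le j\epsilon\quad\Longrightarrow\quad P_\pi\eta+\rho\mathcal B\subseteq(j+2)M^+.\tag{5}$$

**Lemma A.1.** *There is a policy $\pi^\dagger$ such that, with $\xi(s)=\sum_a\pi^\dagger(a|s)\eta(s,a)$ and $\bar\xi=\xi-P\xi$:*

1. *$P_{\pi^\dagger}\tilde\Delta\le3\epsilon$, $\ P\xi\in8M$ and $\rho\mathcal B\subseteq16M$.*
2. *For every power of two $n\le2N$, a sum of $n$ independent copies of $\bar\xi(s)$, $s\sim P$, lies in $C\gamma nM+CK\ell^3\mathcal B$ with probability at least $1-e^{-\ell}$.*

*Proof.* **Step 1: The policy.** Let $x$ attain $Y$. Let $\tau$ be uniform on $[N]$, and draw an action from $x_\tau$. Primes denote conditioning on $\{Y\le y\}$. By Jensen's inequality, every random variable $\Phi$ satisfies
$$\mathbb E'\Phi\le\ell+\ln\mathbb Ee^{\Phi}.\tag{6}$$
Let $\mu(s,a)$ be the conditioned law of $s_\tau$ and its action, and let $P'$ be its first marginal. Define $\pi^\dagger(a|s)=\mu(s,a)/P'(s)$, arbitrarily if $P'(s)=0$. Then $NP'\xi\in4\mathcal B$ and $P'_{\pi^\dagger}\tilde\Delta\le\epsilon$.

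For $\varphi:\mathcal S\to[0,1]$, applying (6) to $\pm\sum_t\varphi(s_t)$ gives
$$P\varphi\le2P'\varphi+2\ell/N,\qquad P'\varphi\le2P\varphi+\ell/N.$$
Hence $P_{\pi^\dagger}\tilde\Delta\le2\epsilon+2\kappa\ell/N\le3\epsilon$. Also, $\mathcal S_0=\{s:P'(s)>3P(s)\}$ has $P'(\mathcal S_0)\le3\ell/N$.

Put $u(s,a)=\eta(s,a)-\xi(s)$, and let
$$\mathcal Z=\{P_{\pi^\dagger}[\varphi u]:\ \varphi:\mathcal S\times\mathcal U\to[-1,1]\}.$$
We claim that
$$X\in C\gamma n\mathcal Z+CK\ell^3\mathcal B\tag{7}$$
holds with probability at least $1-e^{-\ell}$ when $X$ is the sum in part 2, and also for the fixed vector $X_0=N(P'-P)\xi$ with $n=N$.

Let $\Lambda$ be the power of two in $[K^2\ell^5,2K^2\ell^5)$. If $n<\Lambda$, each coordinate is at most $C\sqrt{\Lambda\ell}\le CK\ell^3$ in absolute value. This follows from Hoeffding's inequality for $X$, and from (6) and Hoeffding's lemma for $X_0$. So assume $n\ge\Lambda$.

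**Step 2: A linear identity.** Split $[N]$ into $\nu\ge\Lambda/2$ intervals of length $n_0=n/\Lambda$, and let $I$ be the one containing $\tau$. Define
$$Q=n_0P[\bar\xi\bar\xi^\top]+4D\,\mathrm{Id},\qquad G=Q^{-1/2}\sum_{t\in I}\bar\xi(s_t).$$
Each summand $Q^{-1/2}\bar\xi(s_t)$ has Euclidean norm at most $1$, and $\mathbb E\,GG^\top=\mathrm{Id}-4DQ^{-1}$. For a unit vector $v$, the variable $G_v=\langle v,G\rangle$ therefore satisfies $\ln\mathbb Ee^{\beta G_v}\le\beta^2$ for $|\beta|\le1$. In particular, $\mathbb EG_v^4\le C$.

Take $\beta=\sqrt{\ell/\nu}$. Apply (6) to the sums of $\beta G_v$, of $|G_v|$ and of $-\beta G_v^2$ over the $\nu$ independent intervals. For the last, use $e^{-x}\le1-x+x^2/2$ for $x\ge0$. We get
$$\|\mathbb E'G\|_2\le2\beta,\qquad \mathbb E'|G_v|\le3,\qquad \mathbb E'G_v^2\ge\mathbb EG_v^2-C\beta.\tag{8}$$
Let $W_I\in4\mathcal B$ be the cost of $x$ on $I$, and put
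$$\Omega=\mathrm{Cov}'(G)+4DQ^{-1},\qquad \Xi=\mathrm{Cov}'(W_I,G)+4DQ^{-1/2}.$$
By (8), $\Omega\succeq\frac12\mathrm{Id}$, and row $c$ of $\Xi$ has Euclidean norm at most $24b_c+2\sqrt D\le Cb_c$.

Let $\zeta(s,a)$ be the $\mathbb E'$-mean of $G$ given that agent $\tau$ is $s$ and its action is $a$. We have $W_I=n_0P\xi+Q^{1/2}G+\sum_{t\in I}u(s_t,x_t)$, and $u$ has mean zero under $\mu$. Taking covariances with $G$ yields $Q^{1/2}\Omega=\Xi-n_0\sum\mu\,u\,\zeta^\top$. Thus any vector $X$, with $w=\Omega^{-1}Q^{-1/2}X$, satisfies
$$X=\Xi w-n_0\sum_{s,a}\mu(s,a)\langle\zeta(s,a),w\rangle\,u(s,a).\tag{9}$$

**Step 3: The coefficients are small.** Call $(s,a)$ *rare* if $\mu(s,a)<e^{-\ell}P(s)$. Rare pairs have total $\mu$-mass at most $(k+1)e^{-\ell}$. Consider any other pair in the support of $\mu$. Given $s_\tau=s$, the event that $Y\le y$ and the action is $a$ has probability at least $e^{-2\ell}$, while $\mathbb E[e^{G_v}\mid s_\tau=s]\le e^2$. As in (6), this gives $\|\zeta(s,a)\|_2\le2\ell+2\le3\ell$. For every pair, $\|\zeta(s,a)\|_2\le n_0$.

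For the random $X$ and a fixed vector $v$, the variable $\langle v,w\rangle$ is a sum of independent centered terms bounded by $2\|v\|_2$, with total variance at most $4\Lambda\|v\|_2^2$. By Bernstein's inequality,
$$|\langle v,w\rangle|\le C\sqrt{\Lambda\ell}\,\|v\|_2\tag{10}$$
except with probability $e^{-3\ell}$. By a union bound and Markov's inequality, with probability at least $1-e^{-\ell}$, (10) holds for every row of $\Xi$ and for $v=\zeta(s,a)$ outside a set of $\mu$-mass $e^{-\ell}$. For $X_0=\Lambda Q^{1/2}\mathbb E'G$, (8) gives $\|w\|_2\le4\sqrt{\Lambda\ell}$, so (10) holds for all $v$. In both cases, $\|w\|_2\le4N$.

We now bound the parts of (9).

- The term $\Xi w$ lies in $C\sqrt{\Lambda\ell}\,\mathcal B\subseteq CK\ell^3\mathcal B$.
- Pairs that are rare or fail (10) contribute at most $CN^3(k+2)e^{-\ell}\le1$ per coordinate.
- Other pairs with $s\in\mathcal S_0$ contribute at most $Cn_0(\ell/N)\ell\sqrt{\Lambda\ell}\le C$ per coordinate.
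- The remaining pairs have $\mu(s,a)\le3P(s)\pi^\dagger(a|s)$. They contribute an element of $Cn_0\ell\sqrt{\Lambda\ell}\,\mathcal Z\subseteq C\gamma n\mathcal Z$.

This proves (7).

**Step 4: Both signs are affordable.** Given $|\varphi|\le1/2$, let $\bar\varphi(s)=\sum_a\pi^\dagger(a|s)\varphi(s,a)$. Then $\pi^\dagger\cdot(1+\varphi-\bar\varphi)$ is a policy bounded by $2\pi^\dagger$, with mean cost $P\xi+P_{\pi^\dagger}[\varphi u]$. By (5),
$$P\xi+\tfrac12\mathcal Z+\rho\mathcal B\subseteq8M^+.$$
By (7), $P\xi=P'\xi-X_0/N$ lies in the symmetric convex set $\frac14\mathcal Z+\frac\rho2\mathcal B$. This set is therefore contained in $8M^+$, and by symmetry in $8M$. Both parts of the lemma follow. □

## B LEARNING THE AFFORDABLE DRIFTS

Let $\Pi$ consist of the deterministic policies that play the smallest maximizer of a linear function of $(f,\tilde\Delta,\eta)$. It contains the price policies. As in Subsection 4.1, each finite value $\Gamma(d)$ is attained by a mixture over $\Pi$.

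**Lemma B.1.** *With probability at least $1-CNe^{-\ell}$, the following hold for all mixtures $\pi$ over $\Pi$, all $\theta\in\mathbb R^D$ and all blocks $I$:*
$$|\langle\theta,P_\pi u-\hat P_\pi u\rangle|\le\gamma P_\pi|\langle\theta,u\rangle|+C\gamma\rho\|\theta\|_*,\tag{11}$$
$$|P_\pi\tilde\Delta-\hat P_\pi\tilde\Delta|\le\tfrac12P_\pi\tilde\Delta+\epsilon/K,\tag{12}$$
$$\hat P\bar\xi\in C\gamma(M+\rho\mathcal B),\qquad \sum_{t\in I}\bar\xi(s_t)\in C\gamma|I|M+CK\ell^3\mathcal B,\tag{13}$$
$$\sum_{t\in I}\langle\theta,u(s_t,\tilde a_t)-P_{\pi_t}u\rangle\le\gamma\sum_{t\in I}P_{\pi_t}|\langle\theta,u\rangle|+CK\ell^2\|\theta\|_*,\tag{14}$$
$$\sum_{t\le2N}\tilde\Delta(s_t,\tilde a_t)\le2\sum_{t\le2N}P_{\pi_t}\tilde\Delta+\epsilon N/K.\tag{15}$$

*Proof.* We prove each bound for the clean agents, applying the sampled price policy to the clean agent as well. Replacements change a sum of $[-1,1]$-valued terms by at most $2H$, which the error terms below absorb. In particular, (13) follows from Lemma A.1.

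Take a $(1/N)$-net of the unit ball of $\|\cdot\|_*$, of size at most $(3N)^D$. On any $2N$ agents, a policy in $\Pi$ is determined by the signs of $Nk(k+1)$ linear forms in $D+2$ variables. It thus has at most $(2Nk(k+1)+1)^{D+2}$ possible restrictions. Consider the functions $\tilde\Delta(s,\pi(s))/\kappa$ and the positive and negative parts of $\frac H2\langle\theta,u(s,\pi(s))\rangle$, for $\pi\in\Pi$ and $\theta$ in the net. They take values in $[0,1]$ and have at most $e^{D\ell}$ restrictions in total.

Let $\beta=\gamma/3$. Introduce an independent sample $(s_t')$ and uniform signs $\varsigma_t$. Jensen's inequality and symmetrization give
$$\mathbb E\sup_\varphi e^{N[\pm\beta(P-\hat P)\varphi-\beta^2(P+\hat P)\varphi]}\le\mathbb E\sup_\varphi\prod_te^{\beta\varsigma_t(\varphi(s'_t)-\varphi(s_t))-\beta^2(\varphi(s'_t)+\varphi(s_t))}\le e^{D\ell}.$$
The last step uses $\cosh(\beta(x-x'))\le e^{\beta^2(x+x')}$ for $x,x'\in[0,1]$. By Markov's inequality and rearrangement, with probability at least $1-2e^{-\ell}$, all these functions satisfy
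$$|(P-\hat P)\varphi|\le\gamma P\varphi+CH\ell/(\gamma N).$$
Rescaling gives (11) and (12) for $\pi\in\Pi$ and $\theta$ in the net. Leaving the net costs $C\|\theta\|_*/N$, and averaging extends both bounds to mixtures.

Finally, $\pi_t$ is determined before the clean agent at time $t$ is drawn. A variable $\varphi\in[-1,1]$ satisfies $\mathbb Ee^{\gamma\varphi}\le\exp(\gamma\mathbb E\varphi+\gamma^2\mathbb E|\varphi|)$. Apply this conditionally to $\frac H2\langle\theta,u\rangle$ along a block, and use Markov's inequality at level $e^{2D\ell}$. A union bound over the net and the blocks gives (14). Likewise, $\mathbb Ee^\varphi\le e^{2\mathbb E\varphi}$ for $\varphi\in[0,1]$ gives (15) with error $\kappa(\ell+2H)\le\epsilon N/K$. □

Define $\hat\Gamma$ as $\Gamma$, but with $\hat P$ in place of $P$ and the *untruncated* gap $\Delta$ in place of $\tilde\Delta$. It is convex and nonnegative, and by (4),
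$$\hat\Gamma(d)=\hat Ph+\rho\|\lambda\|_*+\langle\lambda,d\rangle-\hat J(d).\tag{16}$$
So, without knowing $\lambda$, Step 2 of Algorithm 1 attains $\hat\Gamma(d_t)$, and Step 4 minimizes $\hat\Gamma(\ell z/|I|)+\hat\Gamma(-\ell z/|I|)$. Let
$$\hat M=\{d:\hat\Gamma(d)+\hat\Gamma(-d)\le4\epsilon\},$$
which is symmetric and convex.

**Lemma B.2.** *On the event of Lemma B.1, $\frac12M\subseteq\hat M$ and $\hat\Gamma(0)\le C\epsilon/K$. Further, if a mixture $\pi$ over $\Pi$ attains $\hat J(d)$ for some $d\in\hat M$, then*
$$P_\pi|\langle\theta,u\rangle|\le C\sigma(\theta)\ \ \forall\theta,\qquad P_\pi\eta-\hat P_\pi\eta\in C\gamma(M+\rho\mathcal B).\tag{17}$$

*Proof.* We begin with two observations. First, to obtain (17) for a mixture over $\Pi$, it suffices to show that $P_\pi|\langle\theta,u\rangle|\le C\sigma^+(\theta)$ for all $\theta$. Indeed, the left side is the support function of a symmetric convex set, which then lies in $CM^+$ and hence in $CM$. The second part of (17) follows from (11) and (13).

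Second, suppose $P_\pi\tilde\Delta\le5\epsilon$. Consider the policy that draws from $\pi$, keeps the action if $\langle\theta,u\rangle>0$, and otherwise redraws from $\pi^\dagger$. Its mean truncated gap is at most $8\epsilon$. So (5) gives $\langle\theta,P\xi\rangle+P_\pi\langle\theta,u\rangle_+\le10\sigma^+(\theta)$. Using $|x|=2x_+-x$ and $P\xi\in8M$,
$$P_\pi|\langle\theta,u\rangle|\le28\sigma^+(\theta)-\langle\theta,P_\pi\eta\rangle.\tag{18}$$

*From $P$ to $\hat P$.* Let $d\in M$, and let a mixture $\pi$ over $\Pi$ attain $\Gamma(d)$. Then $P_\pi\eta\in17M$, so (18) gives (17) for $\pi$. By (12), $\hat P_\pi\tilde\Delta\le2\epsilon$. Obtain $\pi'$ from $\pi$ by replacing each action of gap above $\kappa$ with one of gap zero. Under $\hat P$, this happens with probability at most $2\epsilon/\kappa$, so it moves the mean cost by an element of $(4\rho/K)\mathcal B$. Hence $e=\hat P_{\pi'}\eta-P_\pi\eta$ satisfies
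$$e\in(C/K)M,\qquad \hat\Gamma(d+e)\le\tfrac32\Gamma(d)+\epsilon/K.\tag{19}$$
Thus $M\subseteq\{\hat\Gamma\le2\epsilon\}+\frac12M$. Comparing support functions gives $\frac12M\subseteq\{\hat\Gamma\le2\epsilon\}$, and so $\frac12M\subseteq\hat M$.

Now take $d=0$ in (19), and let $\beta=2C/K$ with the constant of (19). Then $-e/\beta\in\frac12M$. Convexity between $e$ and $-e/\beta$ gives $\hat\Gamma(0)\le\epsilon/K+2\beta\epsilon$.

*From $\hat P$ to $P$.* Let $\pi$ attain $\hat J(d)$ with $d\in\hat M$. Let $\bar\pi$ be the average of $\pi$ and a mixture attaining $\hat J(-d)$. Then $\hat P_{\bar\pi}\eta\in\rho\mathcal B$ and $\hat P_{\bar\pi}\Delta\le2\epsilon$, so $P_{\bar\pi}\tilde\Delta\le5\epsilon$ by (12). By (11), (13) and $\rho\mathcal B\subseteq16M$,
$$-\langle\theta,P_{\bar\pi}\eta\rangle\le C\sigma(\theta)+\gamma P_{\bar\pi}|\langle\theta,u\rangle|.$$
Substituting in (18) and absorbing the last term gives $P_{\bar\pi}|\langle\theta,u\rangle|\le C\sigma^+(\theta)$. Since $\pi\le2\bar\pi$, (17) follows. □

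## C PROOF OF LEMMA 4.1

Assume first that $y/N+\rho\|\lambda\|_*>0$, and let $\epsilon$ equal this number. We work on the event of Lemma B.1, together with the event that $Y\ge y$ for the clean training agents. The latter fails with probability less than $e^{-\ell}$.

**The corrections are affordable.** Put $e_I=X_I-z_I$. We show, by induction on the last step of $I$, that
$$\ell z_I/|I|\in\hat M,\qquad e_I\in(K^2\ell^3+1)\mathcal B.\tag{20}$$
By (1) and the induction hypothesis, $d_t\in(2/K)\hat M$ for all $t\in I$, so each $\pi_t$ satisfies (17). Write
$$X_I=\sum_{t\in I}\bar\xi(s_t)+\sum_{t\in I}\big(u(s_t,\tilde a_t)-P_{\pi_t}u\big)+\sum_{t\in I}\big(P_{\pi_t}\eta-\hat P_{\pi_t}\eta\big).$$
By (13), (14) and (17), each sum lies in $C\gamma|I|M+CK\ell^3\mathcal B$. So Step 4 has a feasible $z$ with $\ell z/|I|\in(C/K)M\subseteq\hat M$. Its optimizer therefore satisfies (20).

By convexity and Lemma B.2, it follows that $\hat\Gamma(d_t)\le C\epsilon/K$ for all $t$. Let $\omega_t=\hat P_{\pi_t}\eta-d_t\in\rho\mathcal B$. Together with (12) and (15), we obtain two bounds on sums of nonnegative terms:
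$$\sum_t\tilde\Delta(s_t,\tilde a_t)\le\frac{C\epsilon N}K,\qquad \sum_t\big(\rho\|\lambda\|_*-\langle\lambda,\omega_t\rangle\big)\le\frac{C\epsilon N}K.\tag{21}$$

**The corrections telescope.** Fix $t$, and let $\phi_I=|I^+\cap[t]|/|I|$. Let $\phi_I^\uparrow$ be this value for the parent of $I$, or $0$ if $|I|=N$. For a non-singleton block, $z_I-z_{I'}-z_{I''}=e_{I'}+e_{I''}-e_I$. Hence
$$\sum_{\tau\le t}\big(\eta(s_\tau,\tilde a_\tau)-\omega_\tau\big)=\sum_{\tau\le t}(X_{\{\tau\}}+d_\tau)=X_{\{t\}}+\sum_I(\phi_I-\phi_I^\uparrow)e_I\in4K\ell^4\mathcal B.\tag{22}$$
For the inclusion, each coefficient lies in $[-1,1]$ and vanishes unless $I$ ends in $(t-3|I|,t)$. This leaves at most three blocks of each length.

**The veto threshold is large enough.** Take an admissible assignment of the observed training agents. Restore the clean agents, and give each restored agent an action of gap zero. The total gap does not increase, and all interval costs lie in $4\mathcal B$. So the original total gap was at least $Y\ge y$. By (4),
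$$A(\text{training})\le\mathrm{UB}(\text{training})-y-(N\rho-2)\|\lambda\|_*\le\mathrm{UB}(\text{training})-\tfrac34N\epsilon.$$
By (16), $N\hat J(0)=\mathrm{UB}(\text{training})-N\hat\Gamma(0)$. Hence $\hat\epsilon\ge\epsilon/2$, and the veto threshold $4\kappa\hat\epsilon/\epsilon$ is at least $2\kappa$.

An action's shortfall and gap differ by at most $2\|\lambda\|_*/H\le\kappa$. So every vetoed proposal has $\tilde\Delta=\kappa$. By (21), there are at most $C\ell^4H$ vetoes, and they change the total cost by an element of $C\ell^4\mathcal B$. With (22) and $\sum_{\tau\le t}\omega_\tau\in2K^2\ell^4\mathcal B$, this proves the cost bound.

**The reward.** The action $a_t$ that is actually played satisfies
$$f(s_t,a_t)\ge h(s_t)+\langle\lambda,\eta(s_t,\tilde a_t)\rangle-(1+4\hat\epsilon/\epsilon)\,\tilde\Delta(s_t,\tilde a_t).$$
Without a veto, this holds because the proposal's gap is at most $\kappa+4\kappa\hat\epsilon/\epsilon$. With a veto, it holds because $\tilde\Delta=\kappa$ and the greedy reward is at least $h(s_t)-\|\lambda\|_*/H$.

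Sum over a prefix $I$, and use (21), (22) and $\|\lambda\|_*\le\epsilon N/(K^2\ell^4)$. The reward is at least $\mathrm{UB}(I)-C(\epsilon+\hat\epsilon)N/K$. By (4), $U(I)\le\mathrm{UB}(I)+2\|\lambda\|_*$. So the reward is at least
$$U(I)-C(\epsilon+\hat\epsilon)N/K.\tag{23}$$
As $\epsilon\le2\hat\epsilon$ and $K$ is large, this is at least $U(I)-N\hat\epsilon$.

**The remaining case.** If $y=0$ and $\lambda=0$, gaps and shortfalls coincide. Take any $\epsilon>0$ so small that $\kappa$ is below every positive gap. Every vetoed proposal again has $\tilde\Delta=\kappa$, so the cost bound and (23) hold with probability at least $1-CNe^{-\ell}$. These events decrease as $\epsilon\downarrow0$, and their intersection gives the lemma. □
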